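# Sharp Bias of the Unadjusted Newton Algorithm for General Binary Distributions via Two-Flip Detailed Balance

Claude

*Autonomous unpublished manuscript*

## Abstract

The unadjusted Newton algorithm (UNA) samples a discrete distribution by flipping coordinates in parallel, guided by finite differences. It was designed for arbitrary energies, but its original bias guarantee covers only quadratic ones. In this paper, we determine its worst-case bias for general energies on $\{0,1\}^d$. Let $\alpha$ be the stepsize, $\delta=de^{-1/(2\alpha)}$, and $T$ the relaxation time of the Gibbs sampler. For every fixed Lipschitz constant, the worst-case total variation bias has order

$$\min\{1,\ \delta+\delta^2\sqrt T\}.$$

The upper bound needs no weak-interaction assumption and rests on an exact balance identity for moves of at most two flips. The matching lower bound holds for all stepsizes and for $T$ ranging from linear to exponential in $d$. For summable interactions, we also bound the bias when many coordinates flip in each step.

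## 1 INTRODUCTION

Parallel informed proposals update many coordinates of a discrete state at once. The discrete Langevin proposal (Zhang et al., 2022) uses gradients for this purpose. The Newton proposal (Xiang et al., 2023) uses finite differences, so it also applies to energies such as the facility location objective. Without a Metropolis–Hastings step, its stationary distribution $\pi_\alpha$ generally differs from the target $\pi$.

Theorem 1 of Xiang et al. (2023) treats quadratic energies $x^\top Ax+b^\top x$. It states that

$$\|\pi_\alpha-\pi\|_1\le Z\exp\Big(-\frac1{2\alpha}-\frac{\lambda_{\min}(A)}2\Big),\tag{1}$$

where the partition function $Z$ is typically exponential in $d$. The proof uses reversibility and an explicit formula for $\pi_\alpha$. Neither is available for general energies. This leaves open how large the bias can be on the targets for which UNA was designed.

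We answer this question up to constants that depend only on the Lipschitz constant of the energy. Our contributions, summarized in Table 1, are:

- We prove the bound $O(\delta+\delta^2\sqrt T)$ for every energy, with explicit constants. The second term vanishes for quadratic energies, leaving a bound linear in $d$.
- We prove a matching lower bound, jointly in $d$, $\alpha$ and $T$. In particular, a dependence on mixing is unavoidable beyond the quadratic case.
- For summable interactions of any order, we prove the bound $O(e^{-1/(2\alpha)}\sqrt T)$ at every stepsize.

**Table 1:** Stationary bias, with $\varepsilon=e^{-1/(2\alpha)}$, $\delta=\varepsilon d$, and the Lipschitz constant fixed.

| | Energies | Bias |
|---|---|---|
| Xiang et al. (2023) | quadratic | (1) |
| Dai Pra et al. (2012) | quadratic, Dobrushin condition | $o(1)$ if $\varepsilon^2d\to0$ |
| Gissler et al. (2026), modified rates | Dobrushin-type condition | $O(\delta)$ in Wasserstein distance |
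| **Theorems 1 and 2** | **all** | **worst case $\Theta(\min\{1,\delta+\delta^2\sqrt T\})$** |
| **Theorem 3** | **summable interactions** | $O(\varepsilon\sqrt T)$ |

## 2 RELATED WORK

**Quadratic Energies.** For pair interactions, UNA is the probabilistic cellular automaton of Dai Pra et al. (2012). They give its stationary distribution and prove convergence under Dobrushin's condition when $\varepsilon^2d\to0$. Procacci et al. (2016) treat the low-temperature Ising model. Bound (1) follows the analysis of Zhang et al. (2022). The recent bias theorem of Li and Zhang (2026), for a variant of the sampler, also assumes a quadratic energy.

**General Energies.** The non-quadratic bounds of Zhang et al. (2022) and Bach and Saremi (2025) do not vanish with the stepsize. The closest work is Gissler et al. (2026). They interpret discrete Langevin samplers as discretized jump processes, and obtain vanishing Wasserstein bias for a sampler with Glauber rates and for a proximal sampler. Their bounds require interactions weak enough for contraction.

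**Perturbation Bounds.** General perturbation bounds are linear in the relaxation time (Negrea and Rosenthal, 2017). Lin et al. (2023, 2026) obtain a square-root dependence for graphical models with spatial mixing. Our bound needs no spatial structure, and its factor $\sqrt T$ appears only at second order in $\delta$.

**Techniques.** We borrow path comparison (Diaconis and Saloff-Coste, 1993), bounded perturbation (Holley and Stroock, 1987), and the standard variance decomposition for mixtures (see Chen et al., 2021). The hard instance combines a long path in the cube, in the spirit of snake-in-the-box codes (Kautz, 1958), with a ratchet of period three, as in Parrondo's games (Harmer and Abbott, 1999). Theorem 3 adapts the interpolation method of Vempala and Wibisono (2019).

## 3 PRELIMINARY

The target is $\pi(x)=e^{U(x)}/Z$ on $\Theta=\{0,1\}^d$. Let $x^S$ be $x$ with the coordinates in $S$ flipped, and put $\Delta_ig(x)=g(x^i)-g(x)$. We call $U$ **$B$-Lipschitz** if $|\Delta_iU|\le B$ for all $i$. Every energy has this property for some $B$.

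We write $\pi(g)$ for expectation and $\|g\|$ for the $L^2(\pi)$ norm. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $B$, and may change between occurrences.

**Newton Proposal.** Put

$$\varepsilon=e^{-1/(2\alpha)},\quad \delta=\varepsilon d,\quad r_i=e^{\Delta_iU/2},\quad r_S=\prod_{i\in S}r_i,\quad W=\prod_{i=1}^d(1+\varepsilon r_i).$$

UNA flips the coordinates independently with odds $\varepsilon r_i(x)$ (Xiang et al., 2023, Algorithm 2). Thus

$$q(x^S\mid x)=\varepsilon^{|S|}r_S(x)/W(x),$$

and the mean number of flips has order $\delta$. The kernel is positive, so $\pi_\alpha$ is unique.

**Relaxation Time.** Let $T$ be the inverse spectral gap of the Gibbs sampler that resamples one uniformly chosen coordinate. Define

$$\mathcal E(f,g)=\frac1{2d}\sum_i\pi(r_i\,\Delta_if\,\Delta_ig),\qquad \mathcal E(f)=\mathcal E(f,f).$$

The Gibbs Dirichlet form is obtained by replacing $r_i$ with $r_i^2/(1+r_i^2)\in[cr_i,r_i/2]$. Hence

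$$\operatorname{Var}_\pi f\le\frac T2\,\mathcal E(f),\qquad \frac1d\sum_i\|\Delta_if\|^2\le2e^{B/2}\mathcal E(f).\tag{2}$$

**Third Differences.** For a three-element set $I=\{i,j,k\}$, let $H_I=\max_x|\Delta_i\Delta_j\Delta_kU(x)|$. Put

$$H(S)=\sum_{I\subseteq S}H_I,\qquad \kappa=\frac1{d^2}\max_i\sum_{I\ni i}H_I.$$

Then $\kappa\le2B$, and $\kappa=0$ exactly when $U$ is quadratic.

## 4 TWO-FLIP DETAILED BALANCE VIA MULTILINEAR EXTENSION

For quadratic energies, UNA is reversible with respect to $\hat\pi_\alpha=\pi W/\pi(W)$. In general, we measure the failure of this property by the weights

$$w(x,x^S)=\pi(x)W(x)\,q(x^S\mid x)=\varepsilon^{|S|}\pi(x)r_S(x).$$

**Lemma 1.** For $y=x^S$,

$$\Big|\log\frac{w(x,y)}{w(y,x)}\Big|\le\frac{H(S)}2.$$

In particular, $w(x,y)=w(y,x)$ whenever $|S|\le2$, for every energy.

*Proof.* Let $F$ be the multilinear extension of $U$, and let $p(t)=F(x+t(y-x))$. Then $p'(0)=\sum_{i\in S}\Delta_iU(x)$ and $p'(1)=-\sum_{i\in S}\Delta_iU(y)$. Integration by parts gives

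$$\log\frac{w(x,y)}{w(y,x)}=\frac{p'(0)+p'(1)}2-p(1)+p(0)=\frac12\int_0^1t(1-t)p'''(t)\,dt.$$

The mixed derivative of $F$ in the coordinates $I$ is an average of signed third differences, so it is at most $H_I$ in absolute value. Derivatives with a repeated coordinate vanish. Thus $|p'''|\le6H(S)$, which proves the claim. ∎

Balance for one flip is the usual local balance property. Balance for two flips means that irreversibility first appears in moves of probability $O(\delta^3)$, while single flips have probability of order $\delta$. The ratio of these two orders is the $\delta^2$ in our bound.

## 5 THEORETICAL ANALYSIS

Section 5.1 gives the upper bound and Section 5.2 shows that it is sharp. Section 5.3 treats larger stepsizes. The proofs are in the appendix.

### 5.1 Bias of UNA for General Energies

**Theorem 1.** For every $B$-Lipschitz energy and every $\alpha>0$,

$$\|\pi_\alpha-\pi\|_1\le2e^{2B}\delta+11e^{7B}\kappa\,\delta^2\sqrt T.$$

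If $\delta\le e^{-2B}$, then also

$$\|\pi_\alpha-\hat\pi_\alpha\|_1\le11e^{7B}\kappa\,\delta^2\sqrt T.$$

For quadratic energies, the first bound is $2e^{2B}d\,e^{-1/(2\alpha)}$, however slowly the chain mixes. The second bound identifies the leading term for every fixed target. With $R=\sum_ir_i$, expanding $W$ in $\varepsilon$ gives

$$\lim_{\alpha\to0}e^{1/(2\alpha)}\|\pi_\alpha-\pi\|_1=\pi\big(|R-\pi(R)|\big).$$

**Example.** The facility location energy is $U(x)=\sum_j\max_i(c_{ij}x_i)-\lambda\sum_ix_i$, with $c_{ij},\lambda\ge0$. It is generally not quadratic. Theorem 1 applies with $B=\lambda+\max_i\sum_jc_{ij}$.

**Remark.** The prefactor in (1) is not valid for all quadratic energies. Take $U(x)=-(\log d)\sum_ix_i$ and $\varepsilon=d^{-1/2}$. The right side of (1) is at most $e/\sqrt d$. However, $\pi$ and $\pi_\alpha$ are product measures with odds $1/d$ and $2/(d+1)$, so their masses at the origin tend to $e^{-1}$ and $e^{-2}$. Our proofs do not use (1).

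### 5.2 A Matching Lower Bound

**Theorem 2.** For every $B>0$ there are $c,C>0$ with the following property. Whenever $Cd\le\tau\le e^{cd}$ and $\alpha>0$, there is a $B$-Lipschitz energy on $\{0,1\}^d$ with $T\le\tau$ and

$$\|\pi_\alpha-\pi\|_1\ge c\min\{1,\ \delta+\delta^2\sqrt\tau\}.$$

Since $\kappa\le2B$, Theorems 1 and 2 determine the worst-case bias over this class. To guarantee a small bias $\xi$, the largest admissible $\delta$ has order

$$\min\{\xi,\ \xi^{1/2}\tau^{-1/4}\}.$$

**Remark.** Fix $B$ and a small accuracy. A stepsize of order $1/\log d$ suffices for all quadratic energies. Taking $\tau=e^{cd}$ shows that a stepsize valid for all $B$-Lipschitz energies must be $O(1/d)$. At that stepsize, UNA moves with exponentially small probability.

### 5.3 Bias of UNA with Many Flips per Step

Let $J_{ij}=\max_x|\Delta_i\Delta_jU(x)|$ for $i\ne j$. Set $J_{ii}=1$ and $\Lambda=\max_i\sum_jJ_{ij}$.

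**Theorem 3.** For every $B$-Lipschitz energy and every $\alpha>0$,

$$\|\pi_\alpha-\pi\|_1\le C\Lambda\,\varepsilon\sqrt T.$$

For bounded $\Lambda$ and $T=O(d)$, the bias is $O(\varepsilon\sqrt d)$, so $o(\sqrt d)$ flips per step are allowed. This extends the convergence result of Dai Pra et al. (2012) to interactions of any order, with a spectral gap in place of Dobrushin's condition.

## 6 CONCLUSION

The bias of UNA has two sources. The normalizer $W$ contributes order $\delta$, and irreversible moves of three or more flips contribute order $\delta^2\sqrt T$. Both are attained in the worst case. We have treated binary domains and have not optimized the dependence on $B$. It remains open whether submodularity permits a smaller second term.

## References

- Bach, F. and Saremi, S. (2025). Sampling binary data by denoising through score functions. arXiv:2502.00557.
- Chen, H.-B., Chewi, S. and Niles-Weed, J. (2021). Dimension-free log-Sobolev inequalities for mixture distributions. arXiv:2102.11476.
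- Dai Pra, P., Scoppola, B. and Scoppola, E. (2012). Sampling from a Gibbs measure with pair interaction by means of PCA. arXiv:1201.5756.
- Diaconis, P. and Saloff-Coste, L. (1993). Comparison theorems for reversible Markov chains. *Ann. Appl. Probab.* 3.
- Gissler, A., Saremi, S. and Bach, F. (2026). Adjusted scores for discrete Langevin algorithms. arXiv:2602.15587.
- Harmer, G. and Abbott, D. (1999). Losing strategies can win by Parrondo's paradox. *Nature* 402.
- Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.* 46.
- Kautz, W. (1958). Unit-distance error-checking codes. *IRE Trans. Electronic Computers* 7.
- Li, G. and Zhang, R. (2026). Accelerating discrete Langevin samplers via continuous intermediates. arXiv:2612.09123.
- Lin, N., Liu, Y. and Smith, A. (2023). Perturbation analysis of Markov chain Monte Carlo for graphical models. arXiv:2312.14246.
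- Lin, N., Smith, A. and Zhao, Y. (2026). Second-order perturbation bounds for Gibbs samplers under strong spatial mixing. arXiv:2609.13495.
- Negrea, J. and Rosenthal, J. (2017). Approximations of geometrically ergodic reversible Markov chains. arXiv:1702.07441.
- Procacci, A., Scoppola, B. and Scoppola, E. (2016). Probabilistic cellular automata for low temperature Ising model. arXiv:1606.03638.
- Vempala, S. and Wibisono, A. (2019). Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. *NeurIPS*.
- Xiang, Y., Zhu, D., Lei, B., Xu, D. and Zhang, R. (2023). Efficient informed proposals for discrete distributions via Newton's series approximation. arXiv:2302.13929.
- Zhang, R., Liu, X. and Liu, Q. (2022). A Langevin-like sampler for discrete distributions. arXiv:2206.09914.

## A Details and Proof of Theorem 1

### A.1 Definitions

Let $w_\pm(x,y)=\frac12(w(x,y)\pm w(y,x))$ and $\nabla_Sg(x)=g(x^S)-g(x)$. Define

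$$\mathcal S(f,g)=\frac1{2\delta}\sum_{x,S}w_+(x,x^S)\nabla_Sf(x)\nabla_Sg(x),$$

$$\mathcal A(f,g)=\frac1\delta\sum_{x,S}w_-(x,x^S)f(x)\nabla_Sg(x),\qquad \mathcal D(g)=\frac1{d^3}\sum_{|S|=3}\pi(r_S\nabla_Sg).$$

Let $f_\alpha$ be proportional to $\pi_\alpha/(\pi W)$, normalized by $\pi(f_\alpha)=1$. Stationarity says that $\sum_{x,S}w(x,x^S)f_\alpha(x)\nabla_Sg(x)=0$. Symmetrizing the $w_+$ part gives

$$\mathcal S(f_\alpha,g)=\mathcal A(f_\alpha,g)\quad\text{for all }g.\tag{3}$$

### A.2 Bounds on the Forms

**Lemma 2.** If $\delta\le e^{-2B}$, then for all $f,g$:

1. $0\le\mathcal S(g,g)-\mathcal E(g)\le C\delta\,\mathcal E(g)$.
2. $|\mathcal A(f,g)|\le2e^{7B}\kappa\delta^2\|f\|\sqrt{\mathcal E(g)}$.
3. $|\mathcal A(1,g)-\delta^2\mathcal D(g)|\le C\delta^3\sqrt{\mathcal E(g)}$.

*Proof.* Let $|S|=k$. Each flip changes $\pi$ by a factor of at most $e^B$. This fact, together with telescoping along a path from $x$ to $x^S$, gives

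$$w_+(x,x^S)\le\pi(x)(\varepsilon e^{3B/2})^k,\qquad \|\nabla_Sg\|\le e^{Bk/2}\sum_{i\in S}\|\Delta_ig\|.$$

Singletons contribute exactly $\mathcal E(g)$ to $\mathcal S(g,g)$. The remaining contribution is nonnegative and at most

$$\frac1\delta\sum_{k\ge2}\frac{k(\delta e^{5B/2})^k}{(k-1)!}\cdot\frac1d\sum_i\|\Delta_ig\|^2\le C\delta\,\mathcal E(g).$$

This proves item 1.

Lemma 1 and $|\tanh t|\le|t|$ give $|w_-(x,x^S)|\le w_+(x,x^S)H(S)/4$. For $k\ge3$, separating the triples that contain $i$ from those that do not gives

$$\sum_{S\ni i,\ |S|=k}H(S)\le\kappa d^{k-1}\frac{1+(k-3)}{(k-3)!}.$$

By Cauchy–Schwarz,

$$|\mathcal A(f,g)|\le\frac{\kappa\|f\|}{4\delta}\sum_{k\ge3}\frac{(k-2)(\delta e^{2B})^k}{(k-3)!}\cdot\frac1d\sum_i\|\Delta_ig\|.$$

The series is at most $2e(\delta e^{2B})^3$, so item 2 follows from (2).

Finally, the sum of $w_+\nabla_Sg$ over all $x$ and all triples $S$ is zero. Triples therefore contribute exactly $\delta^2\mathcal D(g)$ to $\mathcal A(1,g)$. The last display, summed over $k\ge4$, bounds the remainder and proves item 3. ∎

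### A.3 Proof of Theorem 1

The first claim is trivial for $\delta>e^{-2B}$, so assume $\delta\le e^{-2B}$. Put $\zeta=e^{7B}\kappa\delta^2\sqrt T$. Both claims are trivial for $\zeta>1/2$, so assume $\zeta\le1/2$.

Taking $g=f_\alpha$ in (3) and using Lemma 2 gives

$$\sqrt{\mathcal E(f_\alpha)}\le2e^{7B}\kappa\delta^2\|f_\alpha\|.$$

By (2), $\operatorname{Var}_\pi f_\alpha\le2\zeta^2(1+\operatorname{Var}_\pi f_\alpha)$. Consequently,

$$\|f_\alpha-1\|\le2\zeta,\qquad \sqrt{\mathcal E(f_\alpha)}\le C\delta^2.\tag{4}$$

We have $1\le W\le\exp(\delta e^{B/2})\le\min\{e,\ 1+2\delta e^{B/2}\}$. Since $\pi_\alpha\propto f_\alpha W\pi$,

$$\|\pi_\alpha-\hat\pi_\alpha\|_1\le\frac{2\pi(W|f_\alpha-1|)}{\pi(W)}\le4e\zeta\le11\zeta.$$

Also $\|\hat\pi_\alpha-\pi\|_1\le\pi(|W-\pi(W)|)\le2\delta e^{B/2}$. The triangle inequality completes the proof. ∎

## B Proof of Theorem 2

### B.1 Preliminaries

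We use two standard facts.

*Bounded perturbation.* If $\pi/\rho$ lies between two positive constants, then variances under $\pi$ and $\rho$ are comparable. So are expectations of nonnegative functions.

*Padding.* Extend an energy on $m$ coordinates to $d>m$ coordinates by ignoring the new ones. Both $\pi$ and $\pi_\alpha$ acquire an independent uniform factor, so the bias is unchanged. The relaxation time changes from $T$ to $\max\{d,dT/m\}$.

### B.2 The First-Order Term

**Lemma 3.** For all $d$ and $\alpha$, some $B$-Lipschitz energy has $T\le Cd$ and bias at least $c\min\{1,\delta\}$.

*Proof.* Let $U(x)=B\cdot\mathbf 1\{x_1+\dots+x_m\text{ is odd}\}$ and $\beta=e^{B/2}$. Comparison with the uniform measure gives $T\le Cd$. The odds of odd parity under $\pi$ are $\beta^2$.

Under UNA, parity is a two-state Markov chain. Its stationary odds are $h(\varepsilon\beta)/h(\varepsilon/\beta)$, where

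$$h(z)=(1+z)^{-m}\sum_{k\text{ odd}}\binom mkz^k.$$

For small $mz$, we have $h(z)=mz(1-mz+O(m^2z^2))$. The stationary odds are then

$$\beta^2\big(1-\varepsilon m(\beta-\beta^{-1})+O(\varepsilon^2m^2)\big).$$

So the bias is at least $c\varepsilon m$ when $\varepsilon m\le\delta_0$, for some $\delta_0=\delta_0(B)>0$.

If $\varepsilon\le\delta_0$, take $m=\min\{d,\lfloor\delta_0/\varepsilon\rfloor\}$. Otherwise take $m=1$. The odds are then $\beta^2(1+\varepsilon/\beta)/(1+\varepsilon\beta)$, which is bounded away from $\beta^2$. ∎

### B.3 Construction for the Second-Order Term

**Proposition 1.** There are $c_1,C_1,\delta_1>0$, depending only on $B$, with the following property. For even $d$ and $C_1\sqrt d\le\ell\le e^{c_1d}$, some $B$-Lipschitz energy satisfies $T\le C_1\ell^2$ and

$$\|\pi_\alpha-\pi\|_1\ge c\,\delta^2\ell-C\delta\qquad\text{whenever }\delta^2\ell\le\delta_1.$$

The target will be spread along a tube of length of order $\ell$. A periodic weight along the tube makes triple flips drift toward one end. The proof occupies Sections B.3–B.6.

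**Parameters.** Let $\gamma\le\min\{B/6,1/10\}$ be a small constant, chosen in Section B.6. Until then, the constants $C$ and $O(\cdot)$ do not depend on $\gamma,c_1,C_1,\delta_1$. Put

$$n=d/2,\qquad N=\lceil\ell/(\gamma n)\rceil,\qquad \eta=\ell/(Nn)\le\gamma.$$

If $N=1$, then $\eta\sqrt n\ge C_1$. If $N\ge2$, then $\eta\ge\gamma/2$. Take $c_1=\gamma^4/1000$ and $C_1$ large in terms of $\gamma$ and $B$. This forces $d$ to be large, gives $N\le\ell\le e^{c_1d}$, and ensures

$$\gamma^3\eta^2n\ge1,\quad \gamma\eta n\ge24,\quad (N+1)^2e^{-\gamma^2n/8}<1,\quad 2(N+1)e^{-\gamma^4n/128}\le\frac\gamma{\ell^2}.\tag{5}$$

**A curve of product measures.** Identify $\Theta$ with $\{-1,1\}^d$. Choose $z_0,\dots,z_N\in\{-1,0,1\}^d$ so that:

- $z_j$ has the first $n$ coordinates as its support for even $j$, and the last $n$ for odd $j$;
- $|\langle z_j,z_k\rangle|\le\gamma n/2$ for $j\ne k$.

Independent random signs achieve this with positive probability, by Hoeffding's inequality and (5).

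For $t\in[0,1]$, write $Nt=j-1+s$ with $j\in\{1,\dots,N\}$ and $s\in[0,1]$. Let $\rho_t$ be the product measure with mean $\eta((1-s)z_{j-1}+sz_j)$, and let $\rho=\int_0^1\rho_t\,dt$. Each flip changes every $\rho_t$, and hence $\rho$, by a factor of at most $(1+\eta)/(1-\eta)$. Thus

$$|\Delta_i\log\rho|\le3\gamma.\tag{6}$$

**Position along the curve.** Define

$$a_k(x)=\frac{\langle z_k,x\rangle}{\eta n},\qquad \phi_j(x)=\frac{\langle z_j-z_{j-1},x\rangle}2=\frac{\eta n}2\big(a_j(x)-a_{j-1}(x)\big).$$

Since $z_j-z_{j-1}\in\{-1,1\}^d$, the function $\phi_j$ is integer-valued. Exactly $n-\phi_j(x)$ single flips increase it by one, and the other $n+\phi_j(x)$ decrease it by one.

If $N=1$, put $\mathcal T_1=\Theta$. Otherwise put

$$\mathcal T_j=\{x:\ a_{j-1}+a_j\ge1-2\gamma,\ \ a_k\le\gamma\text{ for all }k\notin\{j-1,j\}\}.$$

Let $K=\lfloor(1-4\gamma)\eta n/2\rfloor$, and define

$$\Phi(x)=2Kj+\max\{-K,\min\{K,\phi_j(x)\}\}\quad\text{for }x\in\mathcal T_j.$$

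Set $\Phi=0$ outside these sets.

This definition is consistent. The sets $\mathcal T_j$ and $\mathcal T_{j'}$ are disjoint when $|j-j'|\ge2$. On $\mathcal T_j\cap\mathcal T_{j+1}$, we have $a_{j-1},a_{j+1}\le\gamma$ and $a_j\ge1-3\gamma$. Hence $\phi_j\ge K$ and $\phi_{j+1}\le-K$, and both formulas give $2Kj+K$. Note that $0\le\Phi\le2\ell$.

**The target.** Let $b=e^{B/8}$ and $u_k=b^{\,k\bmod3}\in\{1,b,b^2\}$. Define

$$\pi(x)=\rho(x)\,u_{\Phi(x)}^2/Z_u,\qquad Z_u=\rho(u_\Phi^2).$$

Since $1\le u_k^2\le e^{B/2}$, the measures $\pi$ and $\rho$ are comparable. By (6), $U=\log\pi$ is $B$-Lipschitz.

### B.4 Relaxation Time Bound

For any $f$, let $G_f(t)=\rho_t(f)$ and $\Gamma(f)=d^{-1}\sum_i\rho((\Delta_if)^2)$. Differentiating the product measure on segment $j$ gives

$$G_f'(t)=\frac\ell d\sum_i\rho_t(\Delta_i\phi_j\,\Delta_if),\qquad\text{so}\qquad \int_0^1G_f'(t)^2dt\le\ell^2\Gamma(f).\tag{7}$$

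The Efron–Stein inequality and the Poincaré inequality on $[0,1]$ now give

$$\operatorname{Var}_\rho f=\int_0^1\operatorname{Var}_{\rho_t}f\,dt+\operatorname{Var}_tG_f(t)\le(d+\ell^2)\Gamma(f).$$

The form $\Gamma$ is comparable to $\mathcal E$ and to the Gibbs Dirichlet form of $\pi$. Therefore $T\le C\ell^2\le C_1\ell^2$.

### B.5 A Test Function That Detects the Drift

Define $g=\psi(\Phi)$, where

$$\psi(0)=0,\qquad \psi(k+1)-\psi(k)=\frac1{u_ku_{k+1}}.$$

These increments cancel the periodic weights in the single-flip form.

**Lemma 4.** There is $\omega>0$, depending only on $B$, such that:

1. $\mathcal E(g)\le C$.
2. For all $f$, $\ \big|2Z_u\mathcal E(f,g)-\ell^{-1}(G_f(1)-G_f(0))\big|\le C\sqrt{\gamma\,\mathcal E(f)}$.
3. $Z_u\mathcal D(g)=-\omega+O(\gamma)$.

*Proof.* Let $\mathbb P$ and $\mathbb E$ refer to uniform $t$ and $x\sim\rho_t$, with $j,s$ determined by $t$. Let $E_0$ be the event that the Hamming ball of radius three around $x$ lies in $\mathcal T_j$. Let $E_1=E_0\cap\{|\phi_j(x)|\le K-3\}$. We first show that

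$$\mathbb P(E_0^c)\le\gamma/\ell^2,\qquad \mathbb P(E_1^c)\le10\gamma.\tag{8}$$

The first bound is trivial for $N=1$. For $N\ge2$, the $\rho_t$-means of $a_{j-1}$ and $a_j$ are $1-s$ and $s$, and the other means are at most $\gamma/2$. By Hoeffding's inequality, all $a_k$ are within $\gamma/4$ of their means, except with probability at most $2(N+1)e^{-\gamma^2\eta^2n/32}\le\gamma/\ell^2$. Three flips change each $a_k$ by at most $6/(\eta n)\le\gamma/4$. This proves the first bound.

Under $\rho_t$, the variable $\phi_j$ has mean $\eta n(s-\frac12)$ and variance at most $n/2$. By (5), it deviates from its mean by more than $\gamma\eta n$ with probability at most $\gamma$. Also $|s-\frac12|\le\frac12-4\gamma$ with probability $1-8\gamma$, and $K-3\ge(\frac12-3\gamma)\eta n$. This proves (8).

*Item 1.* For $|S|\le3$, we have $|\nabla_Sg|\le3$ on $E_0$ and $|\nabla_Sg|\le2\ell$ everywhere. The claim follows from (8).

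*Item 2.* By (6), for $|S|\le3$,

$$\frac{Z_u\pi(x)r_S(x)}{\rho(x)}=(1+O(\gamma))\,u_{\Phi(x)}^2\prod_{i\in S}\frac{u_{\Phi(x^i)}}{u_{\Phi(x)}}.\tag{9}$$

Put $h_i=Z_u\pi r_i\Delta_ig/\rho$, so that $2Z_u\mathcal E(f,g)=d^{-1}\sum_i\mathbb E[h_i\Delta_if]$. The difference $h_i-\Delta_i\phi_j$ is $O(\gamma)$ on $E_1$, is $O(1)$ on $E_0$, and is $O(\ell)$ everywhere. By (8), its second moment is $O(\gamma)$. Now integrate the identity in (7) over $t$ and apply Cauchy–Schwarz.

*Item 3.* We have

$$Z_u\mathcal D(g)=\mathbb E\Big[\frac1{d^3}\sum_{|S|=3}\frac{Z_u\pi r_S}\rho\,\nabla_Sg\Big].$$

By (8), the complement of $E_1$ contributes $O(\gamma)$. On $E_1$, put $k=\Phi(x)=2Kj+\phi_j(x)$. The numbers of triples that change $\Phi$ by $3,1,-1,-3$ are $(1+O(\gamma))d^3/48$ times $1,3,3,1$, respectively. By (9), the integrand equals

$$\frac1{48u_k}\Big[u_{k+1}^3\psi(3)+\frac{3u_{k+1}^2u_{k-1}}{u_ku_{k+1}}-\frac{3u_{k+1}u_{k-1}^2}{u_{k-1}u_k}-u_{k-1}^3\psi(3)\Big]+O(\gamma).$$

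The two middle terms cancel.

Under $\rho_t$, the variable $n-\phi_j$ is a sum of $d$ independent Bernoulli variables with parameters in $[0.45,0.55]$. Its characteristic function at $2\pi/3$ has modulus at most $2^{-d/2}$. Hence $2Kj+\phi_j$ is uniform modulo three up to an error $O(\gamma)$. Finally,

$$\sum_{k=0}^2\frac{u_{k+1}^3-u_{k-1}^3}{u_k}=-\frac{(b-1)(b^3-1)(b^4-1)}{b^2}.$$

Item 3 follows with $\omega=\psi(3)(b-1)(b^3-1)(b^4-1)/(144b^2)$. ∎

### B.6 Proof of Proposition 1

Let $\delta^2\ell\le\delta_1$, with $\delta_1$ small. Then $\delta\le\sqrt{\delta_1}\le e^{-2B}$. Since $T\le C\ell^2$, we also have $\zeta\le C\delta_1\le1/2$. By (4),

$$\|f_\alpha-1\|\le C\delta_1,\qquad \sqrt{\mathcal E(f_\alpha)}\le C\delta^2.$$

Apply Cauchy–Schwarz to the nonnegative form $\mathcal S-\mathcal E$, and then use (3) and Lemma 2:

$$\mathcal E(f_\alpha,g)=\mathcal A(1,g)+\mathcal A(f_\alpha-1,g)+O(\delta^3)=\delta^2\big(\mathcal D(g)+O(\sqrt{\delta_1})\big).$$

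Write $G=G_{f_\alpha}$. Lemma 4 gives

$$G(1)-G(0)=\delta^2\ell\,\big(-2\omega+O(\sqrt\gamma+\sqrt{\delta_1})\big).$$

Fix $\gamma$ and $\delta_1$ so small that $|G(1)-G(0)|\ge\omega\delta^2\ell$. Then $|G-1|\ge\omega\delta^2\ell/2$ at one endpoint. By (7),

$$|G(t)-G(t')|\le C\delta^2\ell\,|t-t'|^{1/2}.$$

So $|G-1|\ge\omega\delta^2\ell/4$ on an interval of length at least $c$. It follows that

$$c\,\delta^2\ell\le\int_0^1|G-1|\,dt\le\rho(|f_\alpha-1|)\le C\|f_\alpha\pi-\pi\|_1.$$

Since $1\le W\le1+C\delta$, we have $\|\pi_\alpha-f_\alpha\pi\|_1\le C\delta$. This proves the proposition. ∎

### B.7 Conclusions

Let $M$ be the supremum of the bias over $B$-Lipschitz energies with $T\le\tau$. Take the constants in Theorem 2 with $c\le c_1$ and $C\ge2C_1^3$ sufficiently large. The range of $\tau$ then forces $d$ to be large.

Lemma 3 gives $M\ge c\min\{1,\delta\}$, so we may assume $\delta\le1$. Let $m_0\in\{d-1,d\}$ be even. We apply Proposition 1 in an even dimension $m$ and pad to dimension $d$.

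*Case 1: $C_1\varepsilon^2m_0^{5/2}\le\delta_1$.* Take $m=m_0$ and

$$\ell=\min\Big\{\sqrt{\tau/(2C_1)},\ \delta_1/(\varepsilon m)^2\Big\}.$$

Then $C_1\sqrt m\le\ell\le e^{c_1m}$, and the padded relaxation time is at most $\tau$. Moreover,

$$c\min\{1,\delta^2\sqrt\tau\}\le(\varepsilon m)^2\ell\le\delta_1.$$

*Case 2: $C_1\varepsilon^2m_0^{5/2}>\delta_1$.* Let $m<m_0$ be the largest even integer with $C_1\varepsilon^2m^{5/2}\le\delta_1$, and let $\ell=C_1\sqrt m$. Since $\varepsilon\le1/d$, the integer $m$ is large. Hence $\ell\le e^{c_1m}$ and $\delta_1/2\le(\varepsilon m)^2\ell\le\delta_1$. The padded relaxation time is at most $C_1^3d\le\tau$.

In both cases,

$$M\ge c\min\{1,\delta^2\sqrt\tau\}-C\delta.$$

Combining this with $M\ge c\delta$ proves Theorem 2. ∎

## C Proof of Theorem 3

For $t\in[0,\varepsilon]$, let $q_t$ be the UNA kernel with $\varepsilon$ replaced by $t$. Draw $X\sim\pi_\alpha$ and $Y\sim q_t(\cdot\mid X)$. Let $f_t\pi$ be the law of $Y$, and put $v(t)=\operatorname{Var}_\pi f_t$. Stationarity gives $v(0)=v(\varepsilon)$.

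The kernel $q_t$ is realized by letting coordinate $i$ flip at most once, with hazard rate $\lambda_i=r_i(X)/(1+tr_i(X))$. Therefore

$$\tfrac12v'(t)=\sum_i\mathbb E\big[\lambda_i\mathbf 1\{X_i=Y_i\}\,\Delta_if_t(Y)\big].$$

Replacing $\lambda_i\mathbf 1\{X_i=Y_i\}$ by $r_i(Y)$ turns the right side into $-d\,\mathcal E(f_t)$, by single-flip balance. The replacement error satisfies

$$\big|\lambda_i\mathbf 1\{X_i=Y_i\}-r_i(Y)\big|\le C\Big(\varepsilon+\sum_jJ_{ij}\mathbf 1\{X_j\ne Y_j\}\Big).$$

If $x_j\ne y_j$, then $q_t(y\mid x)=t\,r_j(x)\,q_t(y^j\mid x)$. Summing over $x$ gives

$$\mathbb P(Y=y,\ X_j\ne y_j)\le C\varepsilon\,\pi(y)f_t(y^j).$$

Since $\|f_t(\cdot^j)\|\le C\|f_t\|$, Cauchy–Schwarz and (2) give, for some $C_2=C_2(B)$,

$$\tfrac12v'\le-d\,\mathcal E(f_t)+C\varepsilon\Lambda d\,\|f_t\|\sqrt{\mathcal E(f_t)}\le-\frac dT\,v+C_2d\,\varepsilon^2\Lambda^2(1+v).$$

Put $v_*=2C_2\varepsilon^2\Lambda^2T$. If $v_*>1$, the theorem is trivial. Otherwise $v'\le-(d/T)(v-v_*)$, and so

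$$v(\varepsilon)-v_*\le e^{-\varepsilon d/T}\,(v(0)-v_*).$$

Since $v(\varepsilon)=v(0)$, this forces $v(0)\le v_*$. Hence $\|\pi_\alpha-\pi\|_1\le\sqrt{v(0)}\le C\Lambda\varepsilon\sqrt T$. ∎
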